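# Learning Boolean Formulae with Few Occurrences per Variable under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how the cost of learning a boolean formula from uniformly distributed examples depends on how often each variable occurs in it. Call a formula *read-k* if no variable occurs more than $k$ times. The question comes from two results of Kearns, Li, Pitt and Valiant [16]. They showed by a substitution that limiting occurrences does not help a distribution-free learner. They also showed that under uniform distributions read-once DNF can be learned in polynomial time. So the number of occurrences matters only when the distribution is fixed, and our goal is to find out how much it matters there.

Under the uniform distribution, polynomial time algorithms are known for read-once formulae of any depth [20] and for *monotone* read-$k$ DNF with constant $k$ [10]. DNF is also tractable when the formula is random [13,21], when the distribution is randomly perturbed [14], or when membership queries are allowed [12]. Related work on few occurrences bounds Fourier concentration [18] and sample size [9]. For worst-case non-monotone DNF with $k$ growing, we know of no published bound for random examples better than Verbeurgt's $n^{O(\log(s/\epsilon))}$ for $s$ terms [24], which makes no use of $k$. The hardness results we know for the uniform distribution, such as [6,17], use formulae with unboundedly many occurrences.

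Our results are of two kinds: an algorithm for DNF, and negative results for general formulae.

The main result is in section 6. With $N=kn/\epsilon$, every read-$k$ DNF can be learned to error $\epsilon$ from polynomially many uniform examples in time
$$N^{O(\log k+\log\log N)}.$$
Thus DNF with polylogarithmically many occurrences per variable is learnable to inverse polynomial error in time $n^{O(\log\log n)}$, where the earlier bound was $n^{O(\log n)}$. The algorithm uses only statistical queries. Among such algorithms its exponent is optimal up to a constant factor whenever $\log n\le k\le n^{O(1)}$. In this range the exponent is therefore $\Theta(\log k)$, whatever the number and length of the terms. Section 5 contains two counting arguments that the algorithm needs.

In sections 3 and 4 we show that the restriction to DNF cannot be dropped. We give a substitution that works under the uniform distribution. It shows that read-5 formulae of unbounded depth have statistical query cost $n^{\Omega(\sqrt{\log n})}$. It also shows that no polynomial time algorithm learns them, unless noisy parities of $t$ variables, for some constant noise rate, can be found in polynomial time with an exponent independent of $t$.

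Three limitations should be noted. For $k=(\log n)^{o(1)}$ the term $\log\log N$ dominates our exponent, and we do not claim optimality there. Our hypotheses are circuits rather than DNF formulae. Finally, we measure error under the uniform distribution on all inputs, whereas [16] measures it separately on positive and negative examples. The two settings are interchangeable when both values of the target have inverse polynomial probability, and we do not treat the remaining case.

## 2 Definitions

Probabilities are over a uniform $x\in\{0,1\}^n$ unless stated otherwise, so $\Pr[Y]=|Y|/2^n$ for a set $Y$. Logarithms are to base 2. Formulae are built from AND, OR and NOT. We identify a conjunction of literals with the set of points that satisfy it. The *width* of a DNF is the length of its longest term. Terms of a target DNF are nonempty, so a read-$k$ DNF has at most $kn$ of them.

**Definition 1** *An algorithm* learns *a class to error $\epsilon$ if, for every $f$ in the class, given independent examples $(x,f(x))$ with $x$ uniform, it outputs with probability at least $19/20$ a circuit $g$ with $\Pr[g\ne f]\le\epsilon$.*

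A *statistical query* [15] consists of a function $\psi:\{0,1\}^n\to[-1,1]$ and a tolerance $\tau$. It is answered by any number within $\tau$ of $E[\psi f]$. The *cost* of an algorithm that sees $f$ only through such queries is the larger of the number of queries and the inverse of the smallest tolerance.

The *correlation* of $f$ and $g$ is $E[(-1)^{f+g}]$. For $S\subseteq[n]$ we write $\hat f(S)=E[f(x)(-1)^{\sum_{i\in S}x_i}]$. We use three published results.

**Fact 1** ([4]). If a class contains $K\ge16$ functions whose pairwise correlations are at most $K^{-3}$ in absolute value, then learning it to error $1/4$ has statistical query cost $K^{\Omega(1)}$.

**Fact 2** (the switching lemma [11], as stated in [19]). Let $h$ be a DNF of width at most $w$. Leave each variable free with probability $p$, and set the others uniformly. The restricted function has decision tree depth at least $r$ with probability at most $(5pw)^r$.

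**Fact 3** ([8, Theorems 3.8 and 4.1], building on [14]). Let $f$ be a DNF with at most $\epsilon N$ terms, where $N\ge n$. Suppose we are given a family $\mathcal F$ that contains every nonempty $S$ with $|S|\le\log 8N$ and $|\hat f(S)|\ge 1/(200N)$. Then, with probability $99/100$, a circuit of error at most $\epsilon$ can be found in time polynomial in $N$ and $|\mathcal F|$. The only information needed about $f$ is its coefficients on $\mathcal F\cup\{\emptyset\}$, to within $1/(400N)$.

## 3 A Substitution Argument

The substitution of [16] gives each occurrence of a variable its own copy, and relies on the distribution to keep the copies equal. Uniform examples will not do this. We therefore test for equality inside the formula, as Angluin and Kharitonov [2] do to defeat membership queries. When the test fails, we try again on fresh variables.

Fix $t\ge2$, and let $r$ be the least power of two with $r\ge t$. Applying $a\oplus b=(a\wedge\bar b)\vee(\bar a\wedge b)$ along a balanced tree gives a read-$r$ formula for the parity of $t$ inputs.

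A *group* is a set of $r$ variables, and it is *unanimous* if they all have the same value. A *layer* consists of $m$ disjoint groups. Take $L$ disjoint layers, and for each layer $l$ a set $S_l\subseteq[m]$ of size $t$. Define two formulae on layer $l$.

- $C_l$ says that every group in $S_l$ is unanimous. It is an AND of formulae $(\bigwedge x_i)\vee(\bigwedge\bar x_i)$, and it holds with probability $q=2^{-t(r-1)}$.
- $F_l$ is the parity formula on the groups in $S_l$, with each occurrence of an input replaced by a different variable of the corresponding group.

Put $G_{L+1}=0$ and
$$G_l=(C_l\wedge F_l)\vee(\overline{C_l}\wedge G_{l+1}).$$
Let $G=G_1$. We write $G^S$ for the case in which every $S_l$ equals $S$.

**Lemma 1** *The formula $G$ is read-5. If $S\ne S'$, the correlation of $G^S$ and $G^{S'}$ is at most $2(1-q)^L$ in absolute value.*

**Proof:** A variable of layer $l$ occurs at most twice in $C_l$, twice in $\overline{C_l}$, and once in $F_l$.

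Give a group the value $1$ if it is all zeros, $-1$ if it is all ones, and $0$ otherwise. These values are independent and have mean zero. Let $V_l^S$ be the product of the values of the groups in $S$ in layer $l$. Then
$$(-1)^{G^S}=\sum_{l=1}^{L}V_l^S\prod_{j<l}(1-C_j)\;+\;\prod_{j\le L}(1-C_j).$$
The $l$th summand for $S$ is orthogonal to the $l'$th summand for $S'$. If $l\neq l'$, the factor $V$ of the later layer has mean zero and is independent of the other factors. If $l=l'$, then $E[V_l^SV_l^{S'}]=0$, because some group lies in exactly one of $S$ and $S'$. The sum over $l$ is at most $1$ in absolute value, and the final product is nonzero with probability $(1-q)^L$. The bound follows. □

## 4 Negative Results

The first bound is essentially that of [4]. We record it because our algorithm matches it.

**Theorem 2** *For $2\le k\le 2^{\sqrt n}$, learning read-$k$ DNF to error $1/4$ has statistical query cost $n^{\Omega(\log k)}$.*

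**Proof:** A parity of $\lfloor\log k\rfloor+1$ variables has a DNF with at most $k$ terms. There are $n^{\Omega(\log k)}$ such parities, and they are pairwise uncorrelated. Apply Fact 1. □

For general formulae, a superpolynomial bound holds with $k$ constant.

**Theorem 3** *Learning read-5 formulae to error $1/4$ has statistical query cost $n^{\Omega(\sqrt{\log n})}$.*

**Proof:** Let $t=r$ be a power of two between $\sqrt{\log n}/4$ and $\sqrt{\log n}/2$, so that $q\ge n^{-1/4}$. Take $L=\lfloor\sqrt n\rfloor$ and $m=\lfloor\sqrt n/t\rfloor$. There are $K=\binom mt=n^{\Theta(\sqrt{\log n})}$ formulae $G^S$. By Lemma 1, their correlations are at most $2\exp(-n^{1/4}/2)$, which is below $K^{-3}$ for large $n$. Apply Fact 1. □

The next theorem applies to all algorithms. In the *noisy $t$-parity problem* with rate $\lambda$, we must find a hidden set $S\subseteq[m]$ of size $t$ from samples $(y,\ e\oplus\bigoplus_{g\in S}y_g)$. Here $y\in\{0,1\}^m$ is uniform, and $e=1$ independently with probability $\lambda$. For every constant $\lambda\in(0,1/2)$, the best known algorithms take time $m^{\Omega(t)}$ (see [22]).

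**Theorem 4** *Suppose read-5 formulae can be learned to error $1/20$ in polynomial time. Then there are constants $\lambda\in(0,1/2)$ and $c'$ such that, for every fixed $t\ge 2$, the noisy $t$-parity problem with rate $\lambda$ can be solved with high probability in time $O(m^{c'})$.*

**Proof:** The difficulty is that a formula gives noiseless labels. We build a formula in which the lower parts supply the noise for the upper parts, using a read-once amplifier in the style of [23].

The learner gives an algorithm $A$ that runs in time $n^c$, for some $c\ge1$, and predicts the label of a fresh example with probability at least $9/10$. Choose a constant $b$, depending only on $c$, such that
$$\delta:=4b(3/4)^{b-1}\le(2b)^{-6c}.$$
Then $2(3/4)^b\le 1/4$. Put $\lambda=4^{-b}/2$.

Take a complete $2b$-ary tree of height $D=\lceil\log m/\log 2b\rceil$. It has at most $4bm$ nodes. Each leaf is a new variable. Each internal node $\nu$ has its own formula $G^\nu$, built as in section 3 on new variables, with $L=\lceil m/q\rceil$ layers and independent uniformly random sets $S_l$. If the children of $\nu$ have values $z_1,\dots,z_{2b}$, the value of $\nu$ is
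$$\big(G^\nu\vee(z_1\wedge\dots\wedge z_b)\big)\wedge(z_{b+1}\vee\dots\vee z_{2b}).$$
The root is a read-5 formula on $n=O(m^3)$ variables, so $n\le m^4$ for large $m$.

We now change the labelling rule in stages. A *hidden coin* is a random bit, drawn afresh for each example and not shown to $A$.

*Stage 1.* Replace each constant $G^\nu_{L+1}$ by a hidden fair coin. This changes a label with probability at most $4bm\,e^{-m}$, and it makes each $G^\nu$ unbiased. By induction on height, every node is now $1$ with probability in $[1/4,3/4]$, since it differs from $G^\nu$ with probability at most $2(3/4)^b$. The same is true after each later change.

*Stage 2.* Replace all leaves by hidden fair coins. Let $e_j$ be the probability that this changes the value of a given node of height $j$. The AND of $b$ children changes only if one child changes and the other $b-1$ are all $1$, either before or after the replacement. This has probability at most $2b(3/4)^{b-1}e_{j-1}$. The same bound holds for the OR. Hence $e_D\le\delta^D\le m^{-6c}$.

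Since $A$ sees at most $m^{4c}$ examples, it still predicts with probability $9/10-o(1)$ after these two stages.

*Stage 3.* Visit the internal nodes, children before parents. At node $\nu$, for $l=L,\dots,1$ in turn, replace $G^\nu_l$ by a hidden fair coin. There are at most $n$ such steps. At the end the label is independent of the input, so $A$ predicts with probability at most $3/4$.

**Claim.** Consider a step $(\nu,l)$. There is an efficient map from samples $(y,\sigma)$ to labelled examples with the following properties. If the samples are noisy parities on $S$ with rate $\lambda$, the examples follow the rule before the step, with $S$ as the set of layer $l$ of $\nu$. If $\sigma$ is an independent fair coin, they follow the rule after the step.

**Proof.** At this step the children of $\nu$ are independent hidden coins with a known bias $p\in[1/4,3/4]$. So the value of $\nu$ is $G^\nu$ sent through a channel that flips $0$ with probability $a_0=p^b(1-(1-p)^b)$ and flips $1$ with probability $a_1=(1-p)^b$. Both numbers lie in $[\lambda,1/4]$. This channel is the same as flipping with probability $\lambda$ and then applying the channel $W$ that flips $i\in\{0,1\}$ with probability
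$$\frac{(1-\lambda)(a_i-\lambda)+\lambda(a_{1-i}-\lambda)}{1-2\lambda}\in[0,1].$$

Choose the sets of all other layers at random, once for all the examples. Given $(y,\sigma)$, fill in layer $l$ of $\nu$ one group at a time. With probability $2^{1-r}$ set every variable of group $g$ to $y_g$, and otherwise use a uniform non-unanimous pattern. Set all other variables uniformly. The resulting input is uniform. If $C_j$ holds in some layer $j<l$ of $\nu$, evaluate $\nu$ as usual. Otherwise give $\nu$ the value $W(\sigma)$. Evaluate the other nodes by the current rule.

Suppose $\sigma$ is a noisy parity, and condition on the input. If $C_l$ holds, then $\sigma$ is $F_l$ flipped with probability $\lambda$. If not, some $y_g$ with $g\in S$ is still uniform, so $\sigma$ is a fair coin. This is the rule before the step, because a fair coin stays fair when flipped with probability $\lambda$. If $\sigma$ is always a fair coin, we get the rule after the step. □

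Choose a step at random, run $A$ on the simulated examples, and accept if it predicts correctly. For large $m$, this test accepts noisy parities on a random $S$ with probability at least $1/(10n)$ greater than it accepts random labels. Permuting the coordinates at random gives the same gap for every fixed $S$, and repetition makes the test reliable.

To decide whether $g\in S$, replace $y_g$ by a fresh random bit in every sample. This gives random labels if $g\in S$, and changes nothing otherwise. The total time is $m^{O(c)}$, and the exponent does not depend on $t$. □

## 5 Two Counting Arguments

Both searches in our algorithm grow sets one element at a time, as in [1]. The lemmas of this section bound their sizes. Neither lemma assumes anything about occurrences. This is important, because our intermediate hypotheses need not be read-$k$.

**Definition 2** *For $S\subseteq[n]$, an* $S$-cube *is a set of $2^{|S|}$ points that agree outside $S$. It is* unbalanced *for $h$ if it contains different numbers of zeros of $h$ of even and of odd Hamming weight. We write $u_h(S)$ for the number of unbalanced $S$-cubes divided by $2^n$.*

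The counting in the next proof goes back to Mansour (see [18, Lemma 11]). A similar search is used with local membership queries in [3].

**Lemma 5** *Let $h$ be a DNF of width at most $w$, where $w\ge 2$. In randomized time $w^{O(w)}$ times a polynomial in $n$ and the size of $h$, we can find a family $\mathcal A$ of $w^{O(w)}$ sets, each of size at most $w$, that with high probability has the following properties.*

*(a) $\mathcal A$ contains $\emptyset$ and every $S$ with $|S|\le w$ and $u_h(S)\ge2^{-2w}$.*

*(b) Let $\ell\ge0$ be an integer and let $|R|\le w$. Suppose no $S\in\mathcal A$ satisfies $S\subseteq R$ and $|R\setminus S|\le\ell$. Then at most $2^{n-w}$ of the $R$-cubes contain between $1$ and $2^\ell$ zeros of $h$.*

**Proof:** Let $|S|=r\ge1$. On an unbalanced $S$-cube, $h$ has a nonzero Fourier coefficient of degree $r$, so it has decision tree depth $r$. Fact 2 gives
$$p^r(1-p)^{n-r}\sum_{|S|=r}2^ru_h(S)\le(5pw)^r .$$
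Letting $p\to0$, we get $\sum_{|S|=r}u_h(S)\le(5w)^r$.

If an unbalanced cube is split on one variable, at least one half is unbalanced. Hence $u_h(S\setminus\{i\})\ge u_h(S)$.

Put $\theta=2^{-2w}$. Start from $\emptyset$, and extend each retained set of size less than $w$ by one variable in all ways. Estimate $u_h$ of each new set to within $\theta/4$ by sampling cubes, and retain the set if the estimate is at least $3\theta/4$. By monotonicity, every set named in (a) is retained. Every retained nonempty set has $u_h\ge\theta/2$, so there are $w^{O(w)}$ of them.

For (b), take an $R$-cube with between $1$ and $2^\ell$ zeros. While at least two zeros remain, choose a variable on which they differ and fix it to its less frequent value. After at most $\ell$ steps we reach an $S$-cube with exactly one zero, and this cube is unbalanced. By hypothesis $S\notin\mathcal A$, so $u_h(S)<\theta$. There are at most $2^w$ possible sets $S$. The number of such $R$-cubes is therefore at most $2^w\theta\,2^n=2^{n-w}$. □

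The second lemma uses the device, found in [7], of taking the literals common to logarithmically many samples.

**Lemma 6** *Let $\Pr[Y]\ge2^{-w}$, let $0<\gamma\le1$, and put $r=\lceil3\log2n\rceil+1$. At most $2(2^w/\gamma)^6\gamma^{-r}$ conjunctions $B$ satisfy $\Pr[B\mid Y]\ge\gamma$.*

**Proof:** Fix such a $B$. The uniform distribution on $Y\cap B$ has entropy at least $n-\log(2^w/\gamma)$. Call a variable *biased* if it takes one value with probability above $3/4$ under this distribution. A biased variable has entropy less than $5/6$. By subadditivity of entropy, there are at most $b=6\log(2^w/\gamma)$ biased variables.

Draw $r$ independent uniform points of $Y$, and let $I$ be the set of literals true on all of them. With probability at least $\gamma^r$, all the points satisfy $B$. Given this, each unbiased variable is constant on them with probability at most $(3/4)^{r-1}\le1/(2n)$. So with probability at least $\gamma^r/2$, we have $|I|\le b$ and $I$ contains the literals of $B$. Any one outcome does this for at most $2^b$ conjunctions. Summing over $B$ gives the bound. □

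## 6 Positive Results

Take a negative example and resample a block $R$ of its variables, uniformly among the settings on which the current hypothesis is $0$. If the hypothesis accounts for all terms that meet $R$, the result is again a uniform negative example. Any discrepancy is therefore due to terms that meet $R$, and there are at most $k|R|$ of these. Local conditional distributions are used in a similar way to learn Markov random fields [5].

Two things can hide the discrepancy. The effects of unknown terms may cancel, and known terms may leave no room to resample. We handle the first by an extremal choice of the term to be found. We handle the second by Lemma 5, which lists the blocks where there is no room.

**Theorem 7** *Let $k\ge2$, $\epsilon\le1/2$ and $N=kn/\epsilon$. Read-$k$ DNF can be learned to error $\epsilon$ in time $N^{O(\log k+\log\log N)}$, using only statistical queries of tolerance $N^{-O(1)}$. The queries can all be answered from $N^{O(1)}$ uniform examples.*

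**Proof:** Let $f$ be the target. Set
$$w=\lceil20\log N\rceil,\qquad \beta=\frac1{kw},\qquad \eta=\frac{1}{2^{14}N^2},\qquad \ell=\lceil\log(100kw)\rceil,\qquad M=2^\ell .$$
Since $N\ge4$ and $k\le N$, we have
$$2^{-w}\le\beta\eta/100\qquad\text{and}\qquad 1/M\le\beta/100. \tag{1}$$
Let $Q$ be the bound of Lemma 6 for $\gamma=\beta/30$. Then $Q=N^{O(\log kw)}$.

The algorithm maintains a DNF $h$ of width at most $w$. For a cube $C$, let $Z(C)$ be the set of zeros of $h$ in $C$. Fix a set $R$ and an assignment $a$ to $R$. For an $R$-cube $C$, let $a_C$ be the point of $C$ with $x_R=a$. Call $C$ *open* if $a_C\in Z(C)$ and $|Z(C)|>M$. For a conjunction $B$ on variables outside $R$, define
$$\Delta_{R,a}(B)=2^{-n}\sum_{C\text{ open},\ C\subseteq B}\Big(f(a_C)-\frac1{|Z(C)|}\sum_{x\in Z(C)}f(x)\Big).$$
This equals $E[\psi f]$ for a function $\psi$ with values in $[-1,1]$, which can be evaluated at any point with $2^{|R|}$ evaluations of $h$. So $\Delta_{R,a}(B)$ can be estimated by a statistical query.

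We state the algorithm first and then analyze its steps.

**Learning Algorithm:**

**Step 1.** Start with the empty DNF $h=0$. Perform the following round $kn$ times.

1.1. Compute the family $\mathcal A$ of Lemma 5 for $h$. A *block* is a set of size at most $w$ obtained by adding at most $\ell+1$ variables to a member of $\mathcal A$.

1.2. For each block $R$, each assignment $a$ to $R$, and each $\tau\in\{2^{-1},\dots,2^{-w}\}$, search as follows. Retain the empty conjunction. Extend each retained conjunction with fewer than $w-|R|$ literals by one literal on a new variable outside $R$, in all ways. Query $\Delta_{R,a}$ of the extension with tolerance $\tau/2$, and retain it if the answer is at least $3\tau/2$. Stop the search if more than $Q$ conjunctions have been retained. For each retained $B$, call $(x_R=a)\wedge B$ a *candidate*.

1.3. Consider the candidates one at a time. Put $\xi=\eta2^{-w-1}$. Add a candidate $B$ to $h$ if it passes two tests:

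- a query for $\Pr[B=1,f=0]$ with tolerance $\xi$ returns at most $\xi$;
- an estimate of $\Pr[B=1,h=0]$ to within $2^{-w}$, found by sampling, is at least $2\cdot2^{-w}$.

**Step 2.** Compute the family $\mathcal A$ for the final $h$, and run the algorithm of Fact 3 with $\mathcal F=\mathcal A$. (End of Algorithm)

The sampling estimates in substeps 1.1 and 1.3 and in step 2 do not involve $f$. We take enough samples that all are accurate with probability $99/100$, and we assume from now on that they are.

**Analysis of Substep 1.2:** Let $\mathrm{Sat}(x)$ be the set of terms of $f$ that $x$ satisfies. Let $\mathcal T(R)$ be the set of terms of $f$ that contain a variable of $R$. For a set $\mathcal S$ of terms of $f$, define
$$\rho(\mathcal S)=\{x:\ h(x)=0,\ \ \emptyset\ne\mathrm{Sat}(x)\subseteq\mathcal S\}.$$
We measure progress by
$$\Phi(h)=\max_{\mathcal S}\ e^{-\beta|\mathcal S|}\,\Pr[\rho(\mathcal S)].$$
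Adding terms to $h$ cannot increase $\Phi$. The assumption that $f$ is read-$k$ enters through the inequality
$$\beta\,|\mathcal T(R)|\le1\qquad\text{for }|R|\le w. \tag{2}$$

**Claim 1.** If $\Phi(h)\ge\eta$ at the start of a round, then some term $T$ of $f$ with $\Pr[T=1,h=0]\ge50\cdot2^{-w}$ is a candidate in that round.

**Proof.** Let $\mathcal S$ attain the maximum, and put $P=\Pr[\rho(\mathcal S)]$. Then $P\ge\eta$, so $\mathcal S$ is nonempty. Choose any $T\in\mathcal S$ and let $X=T\cap\rho(\mathcal S)$.

By maximality, $\Pr[\rho(\mathcal S\setminus\{T\})]\le e^{-\beta}P$. With (1), this gives
$$\Pr[X]\ge(1-e^{-\beta})P\ge\beta P/2\ge50\cdot2^{-w}. \tag{3}$$
In particular, $T$ has at most $w$ literals. Maximality and (2) also give
$$\Pr[\rho(\mathcal S\cup\mathcal T(R))]\le eP\qquad\text{for }|R|\le w. \tag{4}$$
It remains to show that $T$ is a candidate.

*Choice of the block.* If the variables of $T$ form a block, then $T$ is a candidate, with $B$ empty. Suppose they do not. Order the variables of $T$. Call an initial segment *near* if it contains a member of $\mathcal A$ that omits at most $\ell$ of its variables. The empty segment is near and the full segment is not. Let $R$ be the first segment that is not near. Then $R$ is a block, and it satisfies the hypothesis of Lemma 5(b). Write $T=(x_R=a)\wedge B^*$ and $\Delta=\Delta_{R,a}$.

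*What $\Delta$ measures.* Call an $R$-cube *dead* if it satisfies a term of $f$ outside $\mathcal T(R)$, and *live* otherwise. Since $f$ is identically $1$ on a dead cube, dead cubes contribute exactly $0$ to $\Delta$. In a live cube, every point with $h=0$ and $f=1$ lies in $\rho(\mathcal T(R))$. Let
$$Y=\{a_C:\ C\text{ is open and live, and }f(a_C)=1\}.$$
By (4), $\Pr[Y]\le eP$. In the definition of $\Delta(B)$, the values $f(a_C)$ over live cubes contribute $\Pr[Y\cap B]$. The subtracted averages over live cubes contribute at most $\Pr[\rho(\mathcal T(R))]/M$, because open cubes have $|Z(C)|>M$. Hence, for every $B$,
$$\Pr[Y\cap B]-eP/M\ \le\ \Delta(B)\ \le\ \Pr[Y\cap B]. \tag{5}$$

*Most of $X$ lies in $Y$.* A point $x\in X$ satisfies $T$, so it is the point $a_C$ of its own $R$-cube $C$. It has $h(x)=0$ and $f(x)=1$. So $x\in Y$ unless one of the following holds.

(i) $1\le|Z(C)|\le M$. Each cube contains at most one point of $X$. By Lemma 5(b) and (1), these points have total probability at most $2^{-w}\le\beta P/100$.

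(ii) $C$ is open and dead. Then every $x'\in Z(C)$ has $f(x')=1$ and $\mathrm{Sat}(x')\subseteq\mathrm{Sat}(x)\cup\mathcal T(R)$. So $C$ contains more than $M$ points of $\rho(\mathcal S\cup\mathcal T(R))$. By (4), the points $x$ of this kind have total probability at most $eP/M$.

By (1), $eP/M\le0.03\,\beta P$. Together with (3), this gives $\Pr[Y\cap T]\ge0.46\,\beta P$. In particular, $\Pr[Y]\ge2^{-w}$. By (5), every conjunction $B$ made of some of the literals of $B^*$ satisfies
$$\Delta(B)\ge0.4\,\beta P. \tag{6}$$

*The search succeeds.* Let $\tau$ be the power of two with $\beta P/10<\tau\le\beta P/5$. By (1), it is one of the values tried. Every nonempty conjunction retained in this search has $\Delta(B)\ge\tau$. By (5),
$$\Pr[B\mid Y]\ge\frac{\tau}{eP}\ge\frac\beta{30}.$$
By Lemma 6, at most $Q$ conjunctions satisfy this inequality, counting the empty one. So the search is not stopped early. By (6), each subconjunction of $B^*$ has $\Delta\ge2\tau$ and is retained when it is examined. The search therefore reaches $B^*$, and $T$ is a candidate. □

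**Analysis of Substep 1.3:**

**Claim 2.** The DNF $h$ never has more than $2^w$ terms. At the end of step 1, $\Pr[h=1,f=0]\le\eta$ and $\Phi(h)<\eta$.

**Proof.** Each added term increases $\Pr[h=1]$ by at least $2^{-w}$, so there are at most $2^w$ terms. Each has $\Pr[B=1,f=0]\le2\xi$, and so $\Pr[h=1,f=0]\le2^{w+1}\xi=\eta$.

Call a term $T$ of $f$ *covered* if $\Pr[T=1,h=0]<3\cdot2^{-w}$. A covered term stays covered. A term of $f$ always passes the first test. So if it is a candidate, it is covered by the end of the round, whether or not it passes the second. By Claim 1, each round that starts with $\Phi(h)\ge\eta$ covers a new term.

If $\Phi(h)\ge\eta$ at the end, then this was so in all $kn$ rounds, and every term is covered. But (3), applied to the final $h$, exhibits a term that is not. □

**Analysis of Step 2:** The final $h$ need not be close to $f$, since it may miss points that satisfy many terms at once. It does, however, locate the large Fourier coefficients of $f$.

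**Claim 3.** If $1\le|S|\le\log8N$ and $|\hat f(S)|\ge1/(200N)$, then $S\in\mathcal A$.

**Proof.** A cube that is balanced for $f$ contributes nothing to $\hat f(S)$. So at least a fraction $1/(200N)$ of the $S$-cubes are unbalanced for $f$, and
$$u_f(S)\ge\frac{2^{-|S|}}{200N}\ge\frac1{1600N^2}.$$
Each of these cubes contains a zero of $f$, so it satisfies no term outside $\mathcal T(S)$. A point in such a cube with $f=1$ and $h=0$ therefore lies in $\rho(\mathcal T(S))$. By (2) and Claim 2, this set has probability at most $e\,\Phi(h)<e\eta$. The points with $f=0$ and $h=1$ have probability at most $\eta$.

Thus $h$ agrees with $f$ throughout all but at most $4\eta\,2^n$ of these cubes. It follows that
$$u_h(S)\ge\frac1{1600N^2}-4\eta\ge\eta\ge2^{-2w}.$$
Lemma 5(a) now gives $S\in\mathcal A$. □

The target has at most $kn=\epsilon N$ terms. By Claim 3 and Fact 3, step 2 outputs a hypothesis of error at most $\epsilon$.

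It remains to count the resources. Each round has $w^{O(w)}(n+1)^{\ell+1}$ blocks. For each block there are at most $w2^w$ searches, each making $O(nQ)$ queries. Since $w=O(\log N)$, the total time is $N^{O(\log kw)}=N^{O(\log k+\log\log N)}$.

All tolerances are $N^{-O(1)}$. Since $h$ has at most $2^w$ terms, every query that could be asked is described by $N^{O(1)}$ bits. By Hoeffding's inequality and a union bound over these descriptions, one sample of $N^{O(1)}$ examples answers all of them accurately with probability $99/100$. The total failure probability is less than $1/20$. This proves the theorem. □

Theorems 2 and 7 together determine the exponent.

**Corollary 8** *Fix a constant $c$. For $\log n\le k\le n^c$ and $n^{-c}\le\epsilon\le1/4$, the statistical query cost of learning read-$k$ DNF to error $\epsilon$ under the uniform distribution is $n^{\Theta(\log k)}$. The upper bound is also a bound on running time.*

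**Proof:** In this range $N=n^{O(1)}$ and $\log\log N=O(\log k)$. □

Every function of $\lfloor\log k\rfloor$ variables is a read-$k$ DNF. So an algorithm of any kind with exponent $o(\log k)$ in this range would learn functions of $r=\lfloor\log k\rfloor$ unknown variables in time $n^{o(r)}$, which is not known to be possible.

We have not determined the best exponent for DNF when $k=(\log n)^{o(1)}$. For general formulae, the cases $k=2,3,4$ lie between Schapire's algorithm [20] and Theorems 3 and 4, and we do not settle them.
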